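\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\C{{\mathbb C}}
\def\K{{\mathbb K}}
\def\Hom{\operatorname{Hom}}
\def\Ext{\operatorname{Ext}}
\def\cS{{\cal S}}
\def\cH{{\cal H}}
\def\cE{{\cal E}}
\def\qed{\hfill$\square$\medskip}

\title{An ADE Classification of the Eigenvalue Laws\\ of Gaussian Quiver Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Place independent complex Ginibre matrices of compatible sizes on the arrows of a finite directed graph, and split the resulting diagram into indecomposable blocks. Each one-parameter family of blocks contributes a random set of eigenvalues; an alternately oriented cycle gives those of a product of Cauchy-Lorentz matrices. We prove that, for every graph and all sizes, each such set has exactly the law, up to a M\"obius map, of the eigenvalues of a Gaussian diagram on a subgraph of type $\tilde A$, $\tilde D$, $\tilde E_6$, $\tilde E_7$ or $\tilde E_8$. For graphs without oriented cycles we let the number $N$ of eigenvalues grow, with entries of variance $1/N$ and the other block sizes fixed, and we find the limiting density and the local limit at every point. The local limit is the Ginibre process except at three points at most, where it is the process at the origin of a product of $n$ matrices, with kernel ${}_0F_{n-1}$. When there are three such points, $1/n_1+1/n_2+1/n_3>1$.
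\end{abstract}

\section{Introduction}

Few non-Hermitian random matrices have an eigenvalue law that can be written down at finite size, and the known local limits were mostly discovered on these few. The first was the complex Gaussian matrix of Ginibre \cite{Gi}. Krishnapur \cite{Kr} solved the ratio $X=A^{-1}B$ of two Ginibre matrices. It has density proportional to $\det(1+XX^*)^{-2N}$ and is called the spherical or Cauchy-Lorentz ensemble. Akemann and Burda \cite{AB} solved products of Ginibre matrices, and inverse and rectangular factors were added in \cite{ARRS,IK}. For products of $n$ Cauchy-Lorentz matrices, Bouali \cite{Bo} found a limiting density that needs no rescaling, the Ginibre kernel in the bulk, and a hypergeometric kernel ${}_0F_{n-1}$ at the origin.

All these models come from one construction. One puts independent Ginibre matrices on the arrows of a directed graph, or quiver, and changes bases at the vertices until the diagram splits into indecomposable blocks. When $N$ blocks belong to the same one-parameter family, their parameters are the eigenvalues. A loop gives the Ginibre ensemble, two parallel arrows give $A^{-1}B$, and an alternately oriented $2n$-gon gives $A_1^{-1}B_1\cdots A_n^{-1}B_n$. It is natural to ask for all the laws that arise in this way, and whether they have local limits other than the two in \cite{AB,Bo}. Most quivers are wild: their representations cannot be classified, and a single wild quiver can carry infinitely many one-parameter families, with blocks of unbounded size.

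In this work we show that the eigenvalue laws can nevertheless be listed. For every quiver and all matrix sizes, the eigenvalues of each family have exactly the law of those of a Gaussian diagram, of other sizes, on an extended Dynkin subquiver (Theorem \ref{main}). Type $\tilde A$ gives the Meijer $G$-weights of the product ensembles. The only other possibilities are one series $\tilde D_m$ and three exceptional families $\tilde E_6,\tilde E_7,\tilde E_8$. For example, five independent uniform subspaces of $\C^{20N}$ of dimensions $10N,9N,9N,3N,3N$ have $N$ eigenvalues, distributed like those of four uniform subspaces of $\C^{12N}$ of dimensions $11N,11N,N,N$. For quivers without oriented cycles, when $N\to\infty$ with the other blocks of fixed size, we deduce that the two kernels of \cite{Bo} are the only local limits at any fixed point. The second one occurs at three points at most, with orders restricted by the Platonic inequality (Theorem \ref{limit}). The entries are complex Gaussian throughout, and we do not claim that different parameters in the list always give different laws.

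The closest earlier work on the algebraic side is that of Paquette and Weyman \cite{PW}. For quivers without oriented cycles, they connect each of these families with an extended Dynkin subquiver by mutations, and they describe its semi-invariants through its perpendicular category. We use the same category, together with the reflections of Ringel \cite{R2}. Such equivalences do not preserve Gaussian measures: one square matrix and a product of two have the same general normal form, but different eigenvalue laws. The main new step is an exact identity that carries the eigenvalue weight through a reflection (Lemma \ref{exchange}).

In section two we define the eigenvalues, write their joint density by the Schur decomposition method of \cite{Kr,AB,ARRS}, and state the classification. In section three we prove it, by reducing the integral that defines the weight. In section four we express the correlation kernel as an integral over a compact group independent of $N$. Section five gives the microscopic and macroscopic limits. A Jacobian and two Laplace integrals are computed in the appendices.

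\section{Density of eigenvalues}

\subsection{Gaussian representations}

A quiver $Q$ is a finite directed graph, with loops and multiple arrows allowed. It is \emph{acyclic} if it has no oriented cycle. Given nonnegative integers $d=(d_i)$ at the vertices, let $R_d$ be the space of representations $V=(V_e)$, where $V_e$ is a complex $d_j\times d_i$ matrix for each arrow $e:i\to j$. The \emph{support} of $d$ is the full subquiver on the vertices with $d_i>0$. The group $G_d=\prod_i GL(d_i)$ acts on $R_d$ by change of bases, and $K_d=\prod_iU(d_i)$ preserves $(V,W)=\sum_e\operatorname{tr}V_eW_e^*$. A \emph{Gaussian representation} has the law $\gamma$ with density proportional to $e^{-\|V\|^2}$. The word \emph{general} refers to a dense Zariski open set.

A \emph{semi-invariant} is a nonzero polynomial $F$ on $R_d$ with $F(gV)=\chi(g)F(V)$ for a character $\chi$ of $G_d$. We write $\cS(F)$ for the space of polynomials that transform by the same character.

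For $V\in R_\alpha$ and $W\in R_\beta$, the spaces $\Hom(V,W)$ and $\Ext(V,W)$ are the kernel and cokernel of the linear map
\begin{equation}\label{D}
(T_i)\longmapsto(T_jV_e-W_eT_i)_{e:i\to j},\qquad T_i\in M_{\beta_i\times\alpha_i}(\C).
\end{equation}
Their dimensions differ by the Euler form
$$\dim\Hom(V,W)-\dim\Ext(V,W)=\langle\alpha,\beta\rangle=\sum_i\alpha_i\beta_i-\sum_{e:i\to j}\alpha_i\beta_j .$$
Passing to a subrepresentation of $V$ or a quotient of $W$ induces a surjection on $\Ext$. The normal space to the orbit of $V$ is $\Ext(V,V)$.

If $\langle\alpha,\beta\rangle=0$, let $c(V,W)$ be the determinant of (\ref{D}), introduced by Schofield \cite{S1}. It transforms by a character in each variable. It is nonzero exactly when $\Hom(V,W)=\Ext(V,W)=0$, which we write $V\perp W$. A dimension vector on either side of $\perp$ stands for a general representation of that dimension. If $W$ is block triangular with diagonal blocks $W_k$ and $\langle\alpha,\dim W_k\rangle=0$ for all $k$, then $c(V,W)=\pm\prod_kc(V,W_k)$. The same holds in the first variable.

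A \emph{brick} is a representation with $\Hom(V,V)=\C$, and its dimension $\beta$ is called a \emph{Schur root}. If $\langle\beta,\beta\rangle=1$ the brick is \emph{exceptional}, and each of its powers has an open orbit. If $\langle\beta,\beta\rangle=0$ the root is \emph{isotropic}. We use the following known facts for acyclic $Q$.

\begin{itemize}
\item[(F1)] (\cite{Ka,S2}; see \cite[2.13--2.15]{DW2}.) A general representation of dimension $d$ is a direct sum of bricks, whose dimensions $\beta_1,\dots,\beta_s$ form the \emph{canonical decomposition} of $d$. It is the unique decomposition into Schur roots for which $\Ext$ vanishes on general pairs in $R_{\beta_i}\times R_{\beta_j}$, $i\ne j$. The distinct roots can be ordered so that each is $\perp$ to all later ones. A root with $\langle\beta,\beta\rangle<0$ occurs at most once. An isotropic Schur root satisfies $\delta\perp\delta$.
\item[(F2)] (\cite[Theorem 1]{DSW} and the reciprocity of \cite{DW1}.) If $\alpha\perp\beta$ and $V,W$ are general, then $\dim\cS(c(V,\cdot))$ and $\dim\cS(c(\cdot,W))$ both equal the number of subrepresentations of dimension $\alpha$ of a general element of $R_{\alpha+\beta}$.
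\item[(F3)] (\cite[Theorem 1]{DW1}, \cite[Proposition 3.1]{PW}.) On $R_\beta$, every $\cS(F)$ is spanned by functions $c(M,\cdot)$. The categories ${}^\perp\beta=\{M:M\perp\beta\}$ and $\beta^\perp=\{M:\beta\perp M\}$ are closed under kernels, cokernels and extensions.
\end{itemize}

An arbitrary quiver has an acyclic \emph{double}, with vertices $i',i''$, an arrow $i'\to j''$ for each $e:i\to j$, and a new arrow $i'\to i''$ for each $i$. Putting identity matrices on the new arrows preserves $\Hom$, the Euler form and $c$ up to sign. Every general representation of dimension $(d,d)$ of the double is isomorphic to one of this form. Hence (F1) holds for all quivers.

By (F1), only an isotropic root can give several summands that vary in a common family. Let $\delta$ be an isotropic Schur root. General orbits in $R_\delta$ have codimension one. By the theorems of Rosenlicht and L\"uroth, the invariant rational functions on $R_\delta$ form a field $\C(z)$, and $z$ separates general orbits. We call $z$ a \emph{coordinate}; it is unique up to a M\"obius map. We write $z=f_1/f_0$ in lowest terms, so that $f_0,f_1$ are semi-invariants with the same character.

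Suppose that $\delta$ occurs $N\ge1$ times in the canonical decomposition of $d$, and write
\begin{equation}\label{d}
d=\alpha+N\delta+\beta,
\end{equation}
where $\alpha$ and $\beta$ are the sums of the roots before and after $\delta$ in the order of (F1). Changing $N$ in (\ref{d}) changes only the multiplicity of $\delta$. A Gaussian representation $X$ of dimension $d$ has $N$ summands $V_1,\dots,V_N$ of dimension $\delta$. Its \emph{eigenvalues at $\delta$} are the numbers $z_j=z(V_j)$, taken in uniformly random order.

\subsection{The joint density}

A \emph{flag of type} $(\alpha_0,\dots,\alpha_m)$ in $X$ is a chain of subrepresentations whose successive quotients $W_0,\dots,W_m$, starting from the bottom, have these dimensions. We write the quotients in orthonormal bases for the induced inner products. The next lemma is proved in Appendix A.

\begin{lemma}\label{flags}
Let $\langle\alpha_i,\alpha_j\rangle=0$ for $i<j$, and let $X$ be Gaussian of dimension $\sum\alpha_i$. There is $C\in(0,\infty)$ such that, for every measurable $\varphi\ge0$ invariant under $\prod_i K_{\alpha_i}$,
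\begin{equation}\label{KR}
{\mathbb E}\sum_{\rm flags}\varphi(W_0,\dots,W_m)=C\int\varphi\,\prod_{i<j}|c(W_i,W_j)|^2\prod_i\gamma(dW_i).
\end{equation}
In particular, almost surely the quotients of every flag form a general tuple. If $\alpha_0\perp\alpha_1$, every element of $R_{\alpha_0+\alpha_1}$ has a subrepresentation of dimension $\alpha_0$.
\end{lemma}

For a rational function $F$ on $R_\delta$, define an absolutely continuous measure $\mu_F$ on $\C$ by
$$\int\varphi\,d\mu_F=\int_{R_\delta}\varphi(z(V))\,|F(V)|^2\,\gamma(dV).$$

\begin{proposition}\label{gas}
There are semi-invariants $h,b$ on $R_\delta$, independent of $N$, such that $bz$ is a polynomial and the eigenvalues at $\delta$ have the law
\begin{equation}\label{jpdf}
\frac1Z\prod_{1\le j<k\le N}|z_j-z_k|^2\prod_{j=1}^N\mu_F(dz_j),\qquad F=hb^{N-1}.
\end{equation}
\end{proposition}
We call $\mu_F$, up to a constant factor, the \emph{weight}.

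\medskip\noindent{\bf Proof.} Consider flags of type $(\alpha,\delta,\dots,\delta,\beta)$, with quotients $L,V_1,\dots,V_N,L'$. Almost surely these are general. Then all $\Ext$ groups between different quotients vanish, so $X$ is their direct sum. There is also no nonzero map from a quotient to a later one. Each term of the flag is therefore the sum of the images of all maps from its quotients to $X$. By the Krull--Schmidt theorem there are exactly $N!$ flags, one for each order of the $V_j$.

Assume for the moment that $Q$ is acyclic. The count just made, applied to $\alpha+\delta$, $\delta+\beta$ and $2\delta$, shows that the dimensions in (F2) are $1$, $1$ and $2$. Thus $c(L,V)$ and $c(V,L')$ are products of a function of the first variable and a function of the second.

Now let $F_*$ and $\psi(z)F_*$ span a two-dimensional space $\cS(F_*)$ on $R_\delta$. Write $\psi(z)=P_1(f_0,f_1)/P_0(f_0,f_1)$, with coprime binary forms of degree $m\ge1$. Numerator and denominator are coprime on $R_\delta$, so $P_0(f_0,f_1)$ divides $F_*$. Replacing $P_1$ by any form of degree $m$ gives $\dim\cS(F_*)\ge m+1$. Hence $m=1$, and the space is spanned by $b$ and $bz$ for some semi-invariant $b$. We apply this in both variables of $c$ on $R_\delta\times R_\delta$. Since $c(V,V)=0$, we get
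\begin{equation}\label{cfac}
c(V,W)=a(V)\,b(W)\,\big(z(V)-z(W)\big),
\end{equation}
where $a,az,b,bz$ are semi-invariants. For arbitrary $Q$ the three factorizations follow by restriction from the double.

Insert them in (\ref{KR}) and integrate over $L$ and $L'$. The law of the eigenvalues is proportional to $\prod_{j<k}|z_j-z_k|^2\prod_j\mu_{F_j}(dz_j)$, where $F_j=ha^{N-j}b^{j-1}$ and $h(V)$ is the factor of $c(L,V)c(V,L')$ that depends on $V$. This law is symmetric, so the finite measures $\mu_{F_j}$ are proportional. \qed

We shall often use the following observation: \emph{a rational function that is square integrable for $\gamma$ is a polynomial}. Indeed, near a general point of a polar divisor its square is at least a constant times $|w|^{-2}$ in a local coordinate $w$. Let $\cH(\mu)$ denote the space of rational functions of one variable in $L^2(\mu)$. For every semi-invariant $F$ on $R_\delta$ the observation gives
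\begin{equation}\label{SH}
\cS(F)=\{\psi(z)F:\ \psi\in\cH(\mu_F)\}.
\end{equation}

\begin{lemma}\label{H}
Let $\mu$ be the weight in (\ref{jpdf}). If the support of $\delta$ is acyclic, $\cH(\mu)$ is the space of polynomials of degree less than $N$. If $z$ is a polynomial on $R_\delta$, then $\cH(\mu)$ is the space of all polynomials.
\end{lemma}
{\bf Proof.} The stated polynomials lie in $\cH(\mu)$, since $F=hb^{N-1}$. Suppose that some $\psi\in\cH(\mu)$ has a pole at $t\in\C$. Then $|z-t|^{-2}(1+|z|)^{2N-2}$ is $\mu$-integrable, so $P=\sum_j(z_j-t)^{-1}$ has a finite second moment by (\ref{jpdf}). Moreover $P$ is a rational function of $X$. Indeed, the $z_j$ are rational on the variety of pairs (flag, $X$), which is generically finite over $R_d$, and $N!\,P$ is a sum over the fibre. Hence $P$ is a polynomial. Evaluating it on direct sums and varying only $V_1$, we see that $(z-t)^{-1}$ is a polynomial on $R_\delta$. This is impossible if $z$ is a polynomial. It is also impossible for acyclic support, where the invariant polynomials are constant.

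If $\psi$ has a pole of order at least $N$ at infinity, the same argument with $\sum_jz_j$ shows that $z$ is a polynomial on $R_\delta$. For acyclic support this is again impossible. \qed

\subsection{Euclidean ensembles and the classification}

A quiver is \emph{Euclidean} if its graph is an extended Dynkin diagram $\tilde A$, $\tilde D_m$, $\tilde E_6$, $\tilde E_7$ or $\tilde E_8$. These are the connected graphs that carry a positive vector with $2\delta_i=\sum_{j\sim i}\delta_j$. The least such integer vector $\delta$ is their only isotropic Schur root. For acyclic Euclidean quivers the following is classical \cite{DR,CB,R1,SW}.

\begin{itemize}
\item[(F4)] The categories ${}^\perp\delta$ and $\delta^\perp$ coincide, and their objects are called regular. This category is a direct sum of mutually perpendicular \emph{tubes}, indexed by $t\in\C\cup\{\infty\}$. The tube $t$ has simple objects $S_{t,j}$, $j\in{\mathbb Z}/p_t$, whose dimensions add up to $\delta$. They satisfy $\langle\dim S_{t,j},\cdot\rangle=-\langle\cdot,\dim S_{t,j-1}\rangle$. Each indecomposable object of the tube has a unique composition series, with factors $S_{t,j},S_{t,j+1},\dots$ from the bottom, and there is exactly one for each socle and length. With $h_{t,j}=c(S_{t,j},\cdot)$ on $R_\delta$, the product $\prod_jh_{t,j}$ is a nonzero multiple of $f_1-tf_0$ (of $f_0$ if $t=\infty$). All $p_t$ equal $1$, except for those in the table.
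\end{itemize}
\begin{center}
\begin{tabular}{c|ccccc}
type&$\tilde A_{p,q}$&$\tilde D_m$&$\tilde E_6$&$\tilde E_7$&$\tilde E_8$\\ \hline
$p_t$&$p,q$&$2,2,m-2$&$2,3,3$&$2,3,4$&$2,3,5$
\end{tabular}
\end{center}
Here $\tilde A_{p,q}$ is a cycle with $p$ arrows in one direction and $q$ in the other.

Call a family of integers $\nu=(\nu_{t,j})$ \emph{admissible} if $\min_j\nu_{t,j}=0$ for every $t$, and put $h^\nu=\prod h_{t,j}^{\nu_{t,j}}$. The objects of a tube that avoid one simple factor form the category of representations of a linear quiver, in which every dimension vector has an open orbit. So there is a regular $L$ with $\Ext(L,L)=0$ and composition multiplicities $\nu$. By (F1), the canonical decomposition of $\dim L+N\delta$ consists of the summands of $L$ and $N$ copies of $\delta$. We denote by $\cE(Q,N,\nu)$ the law of the eigenvalues in this dimension. By the proof of Proposition \ref{gas} and (F4), its weight is
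\begin{equation}\label{weight}
\mu_F,\qquad F=h^\nu f_0^{N-1}.
\end{equation}

In type $\tilde A_{p,q}$ all the matrices of $R_\delta$ are scalars, $z=x_1\cdots x_p/(y_1\cdots y_q)$, and $h^\nu$ is a monomial $\prod x_j^{\nu_j}\prod y_j^{\nu_j'}$. Then $\int|z|^{2s}d\mu_F=\prod\Gamma(\nu_j+1+s)\prod\Gamma(\nu_j'+N-s)$, so the density of the weight is
\begin{equation}\label{meijer}
\frac1\pi\,G^{p,q}_{q,p}\Big(\begin{matrix}-N-\nu_1',\dots,-N-\nu_q'\\ \nu_1,\dots,\nu_p\end{matrix}\,\Big|\,|z|^2\Big).
\end{equation}
For $p=q=n$ and $\nu'=0$ this is the weight of \cite{Bo}. For the oriented cycle $\tilde A_{p,0}$ we define $\cE(Q,N,\nu)$ by the dimensions $N+\nu_1,\dots,N+\nu_p$, with $\min\nu_j=0$. It is the law of the nonzero eigenvalues of a product of rectangular Ginibre matrices, and its weight is (\ref{meijer}) with $q=0$ \cite{ARRS,IK}.

With all arrows pointing to the centre and $\nu=0$, type $\tilde D_4$ describes four independent uniform subspaces of dimension $N$ in $\C^{2N}$ (see \cite{FM} for this dictionary). Types $\tilde E_6,\tilde E_7,\tilde E_8$ describe three independent uniform partial flags in $\C^{3N},\C^{4N},\C^{6N}$.

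\begin{theorem}\label{main}
Let $Q$ be any finite quiver and $\delta$ an isotropic Schur root. The support of $\delta$ contains a Euclidean subquiver $Q'$ with the following property. Whenever $\delta$ occurs $N\ge1$ times in the canonical decomposition of $d$, the eigenvalues at $\delta$ of a Gaussian representation of dimension $d$ have, up to a fixed M\"obius map, the law $\cE(Q',N,\nu)$ for some admissible $\nu$.

If the support of $\delta$ contains an oriented cycle, $Q'$ is that cycle. Otherwise $Q'$ is acyclic, and for fixed $\alpha,\beta$ in (\ref{d}) there are integer families $\lambda,\kappa$ with $\nu=N\lambda+\kappa$ for all large $N$.
\end{theorem}

\section{Integral expression of the weight}

The weight is an integral over $R_\delta$. We replace it step by step by integrals over smaller spaces.

\subsection{An exchange identity}

\begin{lemma}\label{exchange}
Let $Q$ be acyclic and let $E$ be exceptional, of dimension $\varepsilon$. Let $\delta$ and $\delta'$ be isotropic Schur roots with
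$$\delta=\delta'+k\varepsilon,\qquad k\ge0,\qquad \varepsilon\perp\delta,\qquad\delta'\perp\varepsilon.$$
For every coordinate $z$ on $R_\delta$ there is a coordinate $z'$ on $R_{\delta'}$, equal to $z$ if $k=0$, with the following property. If $M\perp\delta$, $M\perp E$ and $m\ge0$, then $\mu_F$ and $\mu_{F'}$ are proportional, where
$$F=c(M,\cdot)\,c(E,\cdot)^m\ \text{ on }R_\delta,\qquad F'=c(M,\cdot)\,c(\cdot,E)^{m+k}\ \text{ on }R_{\delta'}.$$
\end{lemma}
{\bf Proof.} For any representation $Y$, let $Y^\flat$ be the intersection of the kernels of all maps $Y\to E$. Let $X$ be Gaussian of dimension
$$m\varepsilon+\delta=\delta'+(m+k)\varepsilon .$$
By Lemma \ref{flags}, $X$ has a subrepresentation $U$ of dimension $m\varepsilon$. Almost surely every such $U$ satisfies $U\cong E^m$ and $\Hom(E,X/U)=0$. So $U$ is the sum of the images of the maps $E\to X$, and it is unique. In the same way $X$ has a subrepresentation $V'$ of dimension $\delta'$, with $X/V'\cong E^{m+k}$ and $\Hom(V',E)=0$. It equals $X^\flat$, so it is unique too.

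Put $V=X/U$. Since $\Ext(V'\oplus E^k,E)=0$, we have $\Ext(V,E)=0$ for general $V\in R_\delta$. Hence $X\cong E^m\oplus V$, and $X^\flat\cong V^\flat$.

The case $m=0$ gives, for general $V$, an exact sequence $0\to V^\flat\to V\to E^k\to0$ with $V^\flat$ general. As $E\perp V$, the connecting map $\Hom(E,E^k)\to\Ext(E,V^\flat)$ is bijective. The components of the extension class thus form a basis of $\Ext(E,V^\flat)$. Two bases differ by an automorphism of $E^k$, so $V^\flat$ determines $V$ up to isomorphism. For a coordinate $z'$, the invariant rational function $z'(V^\flat)$ therefore separates general orbits, and is a coordinate. We choose $z'$ so that $z(V)=z'(V^\flat)$.

We now compute ${\mathbb E}\,|c(M,X)|^2\varphi(z'(X^\flat))$ by (\ref{KR}), once with the flag $U$ and once with the flag $V'$. By the multiplicativity of $c(M,\cdot)$, it is a positive constant times each of
$$\int|c(M,U)\,c(M,V)\,c(U,V)|^2\,\varphi(z(V))\,\gamma(dU)\,\gamma(dV),$$
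$$\int|c(M,V')\,c(M,U')\,c(V',U')|^2\,\varphi(z'(V'))\,\gamma(dV')\,\gamma(dU'),$$
where $U\in R_{m\varepsilon}$ and $U'\in R_{(m+k)\varepsilon}$. Almost every $U$ lies in the orbit of $E^m$, so $c(U,V)$ is $c(E,V)^m$ times a nonzero polynomial in $U$. Likewise $c(V',U')$ is $c(V',E)^{m+k}$ times a nonzero polynomial in $U'$. The integrals over $U$ and $U'$ factor out. They are finite, and they are positive because $M\perp E$. \qed

\subsection{Reduction to a Euclidean quiver}

Transposing all matrices reverses all arrows. This preserves $\gamma$, coordinates and semi-invariants, and it exchanges ${}^\perp\delta$ with $\delta^\perp$.

\begin{lemma}\label{step}
Let $Q$ be acyclic and not Euclidean, and let $\delta$ be an isotropic Schur root with support $Q$. After possibly reversing all arrows, there are $E$, $\delta'$ and $k\ge1$ as in Lemma \ref{exchange} such that $E$ is simple in ${}^\perp\delta$, and $S\perp E$ for every other simple object $S$ of ${}^\perp\delta$.
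\end{lemma}
{\bf Proof.} Take a general $W\in R_\delta$. It is a brick, $\dim\Ext(W,W)=1$, and $W$ lies in both ${}^\perp\delta$ and $\delta^\perp$. By the dimension count in Appendix A, the dimension $\theta$ of each of its subrepresentations satisfies
\begin{equation}\label{sub}
\langle\theta,\delta-\theta\rangle\ge0 .
\end{equation}

We first show that $W$ is not simple in both categories. Recall \cite{CB} that the Auslander--Reiten translation $\tau$ is an equivalence from the representations without projective summand to those without injective summand. For $M$ in the first class,
$$\Hom(Y,\tau M)\cong\Ext(M,Y)^*,\qquad\Ext(Y,\tau M)\cong\Hom(M,Y)^* .$$
All $\delta_i$ are positive, so ${}^\perp\delta$ contains no nonzero projective and $\delta^\perp$ no nonzero injective. Hence $\tau$ is an equivalence ${}^\perp\delta\to\delta^\perp$. If $W$ were simple in both, then $W$ and $\tau W$ would be simple in $\delta^\perp$. Since $\Hom(W,\tau W)\cong\Ext(W,W)^*\ne0$, they would be isomorphic. This gives $\langle\delta,\cdot\rangle=-\langle\cdot,\delta\rangle$, that is, $2\delta_i=\sum_{j\sim i}\delta_j$. The support of a brick is connected, so $Q$ would be Euclidean.

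We may therefore assume that $W$ is not simple in ${}^\perp\delta$. Let $E$ be a simple quotient of $W$ in this category, $\varepsilon=\dim E$ and $k=\dim\Hom(W,E)$. By Schur's lemma $E$ is a brick, and a basis of $\Hom(W,E)$ defines a surjection $W\to E^k$. Its kernel $W'$ is nonzero, since $W$ is indecomposable and not simple. Put $\delta'=\dim W'$.

A nonzero map $E\to W$ would give a nonzero, noninvertible endomorphism of $W$. So $\Hom(E,W)=0$, and $\Ext(E,W)=0$ because $\langle\varepsilon,\delta\rangle=0$. Passing to the quotient gives $\Ext(E,E)=0$. Thus $E$ is exceptional.

Next,
$$\langle\delta',\varepsilon\rangle=\langle\delta,\varepsilon\rangle-k=-\dim\Ext(W,E),$$
and this number is nonnegative by (\ref{sub}). So it is zero, $\Ext(W',E)=0$, and $W'\perp E$. Also $\langle\delta',\delta\rangle=0$, whence $\langle\delta',\delta'\rangle=0$ and
$$\dim\Hom(W',W')\le\dim\Hom(W',W)=\dim\Ext(W',W)\le\dim\Ext(W,W)=1 .$$
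Thus $\delta'$ is an isotropic Schur root.

Finally let $S\not\cong E$ be simple in ${}^\perp\delta$. Then $\Hom(S,E)=0$. By the proof of Lemma \ref{exchange}, $E$ is a quotient of a general $V\in R_\delta$. Since $\Ext(S,V)=0$, we get $\Ext(S,E)=0$. \qed

\begin{proposition}\label{reduce}
Let $\delta$ be an isotropic Schur root with acyclic support, and fix a coordinate. There are a Euclidean full subquiver $Q'$ of the support, with isotropic Schur root $\delta'$, and a coordinate on $R_{\delta'}$, with the following property. For all semi-invariants $A,B$ on $R_\delta$ there are semi-invariants $A',B'$ on $R_{\delta'}$ such that $\mu_{AB^l}$ and $\mu_{A'B'^l}$ are proportional for every $l\ge0$.
\end{proposition}
{\bf Proof.} We use induction on $\sum_i\delta_i$. Replace $Q$ by the support of $\delta$. If it is Euclidean there is nothing to prove. Otherwise take $E,k$ and the smaller root from Lemma \ref{step}. By (F3), $A$ is a rational function of $z$ times $c(M,\cdot)$ for some $M\in{}^\perp\delta$. We replace $M$ by the direct sum of its composition factors in ${}^\perp\delta$ and separate the copies of $E$. Doing the same for $B$, we get
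$$A=\psi_1(z)\,c(M_1,\cdot)\,c(E,\cdot)^{m_1},\qquad B=\psi_2(z)\,c(M_2,\cdot)\,c(E,\cdot)^{m_2},$$
with $M_i\perp\delta$ and $M_i\perp E$. On the smaller representation space put
$$A'=\psi_1(z')\,c(M_1,\cdot)\,c(\cdot,E)^{m_1+k},\qquad B'=\psi_2(z')\,c(M_2,\cdot)\,c(\cdot,E)^{m_2}.$$
Apply Lemma \ref{exchange} to $M_1\oplus M_2^l$ and $m_1+lm_2$, and multiply both measures by $|\psi_1\psi_2^l|^2$. This shows that $\mu_{AB^l}$ and $\mu_{A'B'^l}$ are proportional. They are finite, so every $A'B'^l$ is a polynomial. By unique factorization $A'$ and $B'$ are polynomials, and the induction continues. \qed

\noindent{\bf Proof of Theorem \ref{main} for acyclic support.} Apply Proposition \ref{reduce} to $A=h$ and $B=b$. The weight becomes $\mu=\mu_{A'B'^{N-1}}$ on $Q'$. By (F3) and (F4), each of $A',B'$ is a rational function of $z$ times a monomial in the $h_{t,j}$. Hence so is $A'B'^{N-1}$, with nonnegative exponents $m_{t,j}$ that are affine in $N$. Put
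$$\nu_{t,j}=m_{t,j}-\min_im_{t,i},\qquad N'=1+\sum_t\min_im_{t,i}.$$
Then $\nu$ is admissible, and it is affine in $N$ for large $N$. By (F4),
$$A'B'^{N-1}=\psi(z)\,h^\nu f_0^{N'-1}$$
for a rational function $\psi$. So $\mu$ is proportional to $|\psi|^2\mu'$, where $\mu'$ is the weight of $\cE(Q',N',\nu)$. It follows that $\psi\,\cH(\mu)=\cH(\mu')$. By Lemma \ref{H}, multiplication by $\psi$ maps the polynomials of degree less than $N$ onto those of degree less than $N'$. Hence $N=N'$ and $\psi$ is constant. \qed

\noindent{\bf Proof of Theorem \ref{main} when the support has an oriented cycle.} The traces along two different simple oriented cycles have independent multidegrees in the arrows, so they are algebraically independent. Since the invariant field is $\C(z)$, the support has exactly one simple oriented cycle $Q'$, of length $p$ say. Some vertex $i$ of it has $\delta_i=1$; otherwise the product $Y$ along the cycle would have algebraically independent $\operatorname{tr}Y$ and $\operatorname{tr}Y^2$. Let $y$ be the scalar product of the matrices along the cycle based at $i$.

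In the support, split $i$ into a source $i'$ carrying its outgoing arrows and a sink $i''$ carrying its incoming arrows. Add an arrow $i'\to i''$, with a scalar $u$ on it. The new quiver is acyclic, the dimension vector is again an isotropic Schur root, and setting $u=1$ identifies the two fields of invariants. The function $y/u$ is invariant.

Apply Proposition \ref{reduce} to this quiver. Each step passes to the unique subrepresentation or quotient of a given dimension, so it commutes with multiplying an arrow by a scalar. Rescaling an arrow outside the final Euclidean quiver therefore fixes every invariant. As $y/u$ is not fixed by rescaling $u$ or an arrow of $Q'$, the final quiver contains all these arrows. They form a cycle of the underlying graph, so the final quiver is this $\tilde A_{p,1}$, with coordinate $x_1\cdots x_p/u$. By homogeneity $y/u$ corresponds to a constant multiple $c_1x_1\cdots x_p/u$. In particular $y$ is a coordinate on $R_\delta$, and we use it.

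Let $F$ be as in (\ref{jpdf}), and let $F_0$ be a nonzero component of $F$ that is homogeneous in each arrow. Then $F=\psi(y)F_0$ with $\psi$ rational, $\mu_{F_0}$ is rotation invariant, and $F_0$ is a semi-invariant of the split quiver. Its image under Proposition \ref{reduce} is a polynomial, equal to a monomial times a rational function of the coordinate. By rotation invariance it is a multiple of a monomial $u^{\nu_0}\prod x_j^{\nu_j}$. Taking moments, for $0\le s<1$,
$$\Gamma(1-s)\int|y|^{2s}\,d\mu_{F_0}=C\,|c_1|^{2s}\,\Gamma(\nu_0+1-s)\prod_{j=1}^p\Gamma(\nu_j+1+s).$$
The left side diverges as $s\to1$, so $\nu_0=0$. In the coordinate $y/c_1$ the measure $\mu_{F_0}$ is therefore proportional to (\ref{meijer}) with $q=0$. Moving a power of $y$ into $\psi$, we find that $\mu_F$ is proportional to $|\psi|^2\mu'$, where $\mu'$ is the weight of $\cE(Q',N,\nu)$ and $\min\nu_j=0$. By Lemma \ref{H}, multiplication by $\psi$ maps the space of all polynomials onto itself. So $\psi$ is constant. \qed

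For acyclic support the proof is unchanged if all entries have another common variance. The quiver $Q'$, the parameters $\nu$ and the coordinates stay the same.

\subsection{Symmetries and an example}

Formula (\ref{meijer}) is symmetric in the $\nu_j$ and does not depend on the order of the arrows; compare the weak commutation relation of \cite{IK}. Both properties extend to the other types.

\begin{proposition}
Let $Q$ be of type $\tilde D$ or $\tilde E$. The law $\cE(Q,N,\nu)$ is unchanged when the numbers $\nu_{t,j}$ of one tube are permuted. Up to M\"obius maps, the family of these laws does not depend on the orientation of $Q$.
\end{proposition}
{\bf Proof.} Fix a tube with $p_t\ge2$ and drop $t$ from the notation. It suffices to exchange $\nu_j$ and $\nu_{j+1}$ when $m=\nu_j-\nu_{j+1}\ge0$. Let $U$ be the indecomposable object of length two with socle $S_j$. By (F4), $U\perp S_j$, and $S\perp S_j$ for every regular simple $S$ other than $S_j,S_{j+1}$. Let $M$ be the direct sum of $\nu_{j+1}$ copies of $U$, of those other simple objects with their multiplicities in $\nu$, and of $N-1$ copies of a simple object of dimension $\delta$. Up to a rational function of $z$, the function (\ref{weight}) is $c(M,\cdot)h_j^m$. Lemma \ref{exchange} with $E=S_j$ and $k=0$ replaces $h_j^m$ by $c(\cdot,S_j)^m$. Now $c(\cdot,S_j)$ has the character of $h_{j+1}$ by (F4), and $\dim\cS(h_{j+1})=1$ by (\ref{SH}) and Lemma \ref{H} with $N=1$. So $h_j^m$ is replaced by $h_{j+1}^m$, which is the required exchange.

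Any two orientations of a tree are connected by reflections at sinks \cite{BGP}. The reflection at a sink $i$ replaces the map $\bigoplus_{j\to i}\C^{d_j}\to\C^{d_i}$, which is onto for regular representations, by the inclusion of its kernel. This kernel is uniformly distributed, as is the image of a Gaussian matrix. So the reflected representation is, up to isomorphism, Gaussian. The reflection is additive, rational and invertible on isomorphism classes of regular representations. It therefore carries a coordinate to a coordinate and preserves the eigenvalues. \qed

\begin{remark}\rm
Here is the example of the introduction. Take five arrows into a common vertex, and list the dimension at that vertex first. Let $\delta'=(2;0,1,1,1,1)$, so that $R_{\delta'}$ consists of four vectors $v_1,\dots,v_4\in\C^2$. Let $E_1,E_2$ be exceptional, of dimensions $\varepsilon_1=(1;1,0,0,1,1)$ and $\varepsilon_2=(2;1,1,1,0,0)$. Then $E_2\perp\delta'$, $\delta'\perp E_1$ and $E_2\perp E_1$. The two universal extensions give the isotropic Schur root
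$$\delta=\delta'+2\varepsilon_1+8\varepsilon_2=(20;10,9,9,3,3).$$
On $R_{\delta'}$, both $c(E_2,\cdot)$ and $c(\cdot,E_1)$ are multiples of $\det(v_1,v_2)$. Formula (\ref{KR}), for flags of type $(8N\varepsilon_2,\delta',\dots,\delta',2N\varepsilon_1)$ in dimension $N\delta$, gives $F=\det(v_1,v_2)^{10N}f_0^{N-1}$. This is (\ref{weight}) for $\tilde D_4$ in dimension $N(12;11,11,1,1)$.
\end{remark}

\section{Orthogonal polynomials}

From now on the support of $\delta$ is acyclic and the entries have variance $1/N$, so that $\gamma$ has density proportional to $e^{-N\|V\|^2}$. By Theorem \ref{main} we may assume that $Q$ is Euclidean and $\nu=N\lambda+\kappa$. Since $\nu$ is admissible for all large $N$, so is $\lambda$, and in each tube the least $\kappa_{t,j}$ with $\lambda_{t,j}=0$ is zero. The weight is $\mu_N=\mu_{F_N}$, where
$$F_N=AB^N,\qquad A=h^\kappa/f_0,\qquad B=h^\lambda f_0 .$$
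Let $\chi_A$ and $\chi$ be the characters of $A$ and $B$, and write $G=G_\delta$, $K=K_\delta$.

By (\ref{jpdf}) the eigenvalues form a determinantal process with respect to $\mu_N$. Its kernel is $k_N(z,z')=\sum_{l<N}p_l(z)\overline{p_l(z')}$, where the $p_l$ are the orthonormal polynomials of $\mu_N$. The weight need not be rotation invariant, so the $p_l$ need not be monomials. Their sum still has a closed form.

\begin{proposition}\label{kernel}
With $dk$ the Haar probability measure of $K$,
\begin{equation}\label{group}
F_N(V)\overline{F_N(W)}\,k_N\big(z(V),z(W)\big)=\int_Ke^{N(kV,W)}\,\overline{\chi_A(k)\chi(k)^N}\,dk .
\end{equation}
\end{proposition}
{\bf Proof.} By (\ref{SH}) and Lemma \ref{H}, the functions $p_l(z)F_N$, $l<N$, form an orthonormal basis of $\cS(F_N)$ in $L^2(\gamma)$. So the left side is the reproducing kernel of $\cS(F_N)$. The entire functions in $L^2(\gamma)$ have reproducing kernel $e^{N(V,W)}$. Averaging over $K$ against the conjugate character projects them orthogonally onto $\cS(F_N)$, because $K$ is Zariski dense in $G$. \qed

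On $\Omega=\{B\ne0\}$ the functions $A$ and $z$ are regular. Define
\begin{equation}\label{Phi}
\Psi(V)=\|V\|^2-\log|B(V)|^2,\qquad\Phi(t)=\min\{\Psi(V):V\in\Omega,\ z(V)=t\}.
\end{equation}
The sublevel sets of $\Psi$ are compact in $\Omega$. For a point $t$, let $n=n(t)\ge1$ be the number of indices $j$ with $\lambda_{t,j}=0$. Let $\kappa_1=0,\kappa_2,\dots,\kappa_n$ be the corresponding $\kappa_{t,j}$, and write $x^\kappa=\prod_{j\le n}x_j^{\kappa_j}$ and $y(x)=x_1\cdots x_n$ for $x\in\C^n$. By translating the coordinate we take $t=0$.

\begin{lemma}\label{slice}
The minimum defining $\Phi(0)$ is attained on a single orbit $KV_0$, and
\begin{equation}\label{moment}
(\xi V_0,V_0)=d\chi(\xi)\qquad\text{for all }\xi\in\operatorname{Lie}G .
\end{equation}
The stabilizer of $V_0$ is a torus $T\cong(\C^*)^n$, with maximal compact subgroup $T\cap K$. The orthogonal complement $\Sigma$ of the tangent space of $GV_0$ has orthonormal coordinates $x_1,\dots,x_n$, on which $T$ acts by the characters $s_i/s_{i+1}$, $i\in{\mathbb Z}/n$, in some order. For $x\in\Sigma$ near $0$,
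\begin{equation}\label{local}
z(V_0+x)=c_0\,y(x)\big(1+O(x)\big),\qquad A(V_0+x)=a_0\,x^\kappa\big(1+O(x)\big),
\end{equation}
with $a_0c_0\ne0$.
\end{lemma}
{\bf Proof.} Lemma \ref{H}, applied to $\cE(Q,l+1,l\lambda)$, shows that $\cS(B^l)$ consists of $B^l$ times polynomials in $z$. So the invariant regular functions on $\Omega$ form the ring $\C[z]$, and the fibre $z=0$ contains exactly one closed orbit. A minimizer is critical along its $G$-orbit, which is (\ref{moment}). By the Kempf--Ness theorem, in the form \cite[Theorem 6.1]{Ki}, the solutions of (\ref{moment}) in $\Omega$ form one $K$-orbit in each closed $G$-orbit and meet no other orbit. This proves the first statement.

Let $V$ lie in the fibre. It is regular, as $f_0(V)\ne0$. It has a nonzero component in the tube $0$, as $f_1(V)=0$. The relations $\langle\dim S_{0,j},\delta\rangle=0$ show that all $S_{0,j}$ have the same multiplicity in $V$. So each occurs once and nothing else occurs. Thus $V$ is obtained by cutting the cycle ${\mathbb Z}/p_0$ into arcs, one for each summand. The socles of the summands are the $S_{0,j}$ with $h_{0,j}(V)=0$. The condition $B(V)\ne0$ says that $\lambda_{0,j}=0$ for all these $j$.

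Making further cuts is a degeneration. The closed orbit therefore has all $n$ permitted cuts, and $V_0\cong U_1\oplus\dots\oplus U_n$. The $U_i$ are bricks with no nonzero maps between them, so $T\cong(\C^*)^n$. By the Euler form in (F4), $\Ext(U_i,U_{i'})$ has dimension one if $i'=i-1$ in the cyclic order, and vanishes otherwise. This gives the characters of the normal space $\Ext(V_0,V_0)$.

For $\xi,\xi'$ in ${\mathfrak k}=\operatorname{Lie}K$, equation (\ref{moment}) gives
$$2i\operatorname{Im}(\xi V_0,\xi'V_0)=d\chi([\xi,\xi'])=0 .$$
Hence the decomposition
\begin{equation}\label{orth}
R_\delta={\mathfrak k}V_0\oplus i{\mathfrak k}V_0\oplus\Sigma
\end{equation}
is orthogonal over the reals. It follows that $T$ is the complexification of $T\cap K$ and preserves $\Sigma$.

The invariants of $T$ on $\Sigma$ are generated by $y$. By Luna's slice theorem \cite{Lu}, the map $x\mapsto V_0+x$ induces a map of quotients that is \'etale at $0$. That is, $z(V_0+x)=c_0y+O(y^2)$ with $c_0\ne0$. So $\prod_jh_{0,j}(V_0+x)$ is $x_1\cdots x_n$ times a unit. Exactly $n$ of the factors vanish at $V_0$, and by unique factorization each is one coordinate times a unit. We number the coordinates accordingly. The remaining factors of $A$ are units at $V_0$, which gives (\ref{local}). \qed

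By (\ref{moment}), the linear forms $d\log B(V_0)$ and $(\,\cdot\,,V_0)$ agree on the tangent space of the orbit. If $n\ge2$ they both vanish on $\Sigma$, being invariant under $T\cap K$. If $n=1$ we make them agree on $\Sigma$ by replacing $f_0$ with $f_0-sf_1$ for a suitable $s$. This changes $z$ to $z/(1-sz)$ and affects neither $V_0$ nor $c_0$. With this choice,
\begin{equation}\label{logB}
\log\frac{B(V_0+x)}{B(V_0)}=(x,V_0)+g(y(x))+O(|x|^3),\qquad x\in\Sigma .
\end{equation}
Here $g(y(x))$ is the quadratic term. It is a polynomial in $y$ because it is $T$-invariant.

Put
$$\omega(\zeta)=\frac1\pi G^{n,0}_{0,n}\Big(\begin{matrix}-\\ \kappa_1,\dots,\kappa_n\end{matrix}\,\Big|\,|\zeta|^2\Big),\qquad
k_\infty(\zeta,\zeta')=\sum_{l\ge0}\frac{(\zeta\bar\zeta')^l}{\prod_{j=1}^n(l+\kappa_j)!}.$$
By its Mellin transform, $\omega$ is the density of the image of $\pi^{-n}|v^\kappa|^2e^{-|v|^2}dv$ under $y$. The following lemma is proved by Laplace's method in Appendix B. The computation is of the kind used for Bergman kernels under symplectic reduction \cite{MZ}.

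\begin{lemma}\label{laplace}
Let $\sigma_N=c_0N^{-n/2}$. There are constants $b_N>0$ such that, for every continuous $\varphi$ with compact support,
\begin{equation}\label{L1}
\frac1{b_N}\int\varphi(z/\sigma_N)\,\mu_N(dz)\longrightarrow\int\varphi(\zeta)\,|e^{g(\zeta)}|^2\,\omega(\zeta)\,d^2\zeta,
\end{equation}
and, uniformly on compact sets,
\begin{equation}\label{L2}
b_N\,k_N(\sigma_N\zeta,\sigma_N\zeta')\longrightarrow e^{-g(\zeta)-\overline{g(\zeta')}}\,k_\infty(\zeta,\zeta').
\end{equation}
\end{lemma}

\section{Asymptotics of the correlation functions}

\begin{theorem}\label{limit}
Let $Q$ be a finite quiver and $\delta$ an isotropic Schur root with acyclic support. Let $N\to\infty$ in (\ref{d}), with $\alpha,\beta$ fixed. Let $z_1,\dots,z_N$ be the eigenvalues at $\delta$ of $X/\sqrt N$ in a fixed coordinate, where $X$ is Gaussian. Define $\Phi$, $n(t)$ and $\kappa_j$ as in section four, from the data $Q',\lambda,\kappa$ of Theorem \ref{main}.
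\begin{enumerate}
\item[(i)] For every $t\in\C$, with $n=n(t)$, there is $C_t>0$ such that the points $C_tN^{n/2}(z_j-t)$ converge in law to the determinantal process with kernel
$$\K_n(\zeta,\zeta')=\frac{\sqrt{\omega(\zeta)\omega(\zeta')}}{\kappa_2!\cdots\kappa_n!}\ {}_0F_{n-1}\big(-;1+\kappa_2,\dots,1+\kappa_n;\zeta\bar\zeta'\big).$$
For $n=1$ this is the Ginibre kernel. The point $\infty$ is covered by the coordinate $1/z$.
\item[(ii)] At most three points of the sphere have $n(t)\ge2$. If there are three, their orders satisfy $1/n_1+1/n_2+1/n_3>1$. Every triple of integers $n_i\ge2$ with this property occurs for some quiver.
\item[(iii)] The empirical measure of the $z_j$ converges weakly, in probability, to the probability measure with density $\rho=\Delta\Phi/4\pi$. This density is smooth and positive wherever $n(t)=1$, and there $C_t=\sqrt{\pi\rho(t)}$.
\end{enumerate}
\end{theorem}

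\subsection{Local limits}

\noindent{\bf Proof of (i) and (ii).} We use the coordinate of Lemma \ref{laplace}. It differs from $z-t$ by a M\"obius map tangent to the identity at $0$, which does not affect the limit. The $m$-point correlation measure is
$$\det\big(k_N(z_i,z_j)\big)_{i,j=1}^m\ \prod_{i=1}^m\mu_N(dz_i).$$
After rescaling by $\sigma_N$ it converges vaguely, by (\ref{L1}) and (\ref{L2}). The factors $b_N$ and $e^{g}$ cancel, and the limit has density $\det(\K_n(\zeta_i,\zeta_j))$. By Hadamard's inequality, the limit measure gives mass at most $C^m$ to the $m$-th power of a compact set. These measures therefore determine the limit process, and convergence in law follows. The limit is rotation invariant, so we may take $C_t=1/|c_0|$.

We have $n(t)\le p_t$, with equality when $\nu=0$. So (ii) follows from the table in (F4), which lists all solutions of the inequality. \qed

\subsection{Macroscopic density}

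\noindent{\bf Proof of (iii).} A change of coordinate adds a locally harmonic function to $\Phi$, so we can compute $\Delta\Phi$ at $t$ in the coordinate used above. Let $n(t)=1$. For $z$ near $0$ the minimizers in (\ref{Phi}) lie near $KV_0$, because $\Psi$ has compact sublevel sets. In the chart $ke^\eta(V_0+x)$ of Appendix B, $x$ is a holomorphic function of $z$, and by (\ref{taylor}) the minimum in $\eta$ is nondegenerate. The implicit function theorem shows that $\Phi$ is smooth near $0$, with
$$\Phi=\Phi(0)+|x|^2-2\operatorname{Re}g(x)+O(|x|^3).$$
Hence $\rho(t)=1/(\pi|c_0|^2)=C_t^2/\pi$.

Thus $\Phi$ is smooth and subharmonic off a finite set. It is bounded below, and it is locally bounded above by (\ref{local}). So the exceptional points are removable and carry no mass of $\Delta\Phi$. The same bounds in the coordinate $1/z$ give $\Phi(t)=\log|t|^2+O(1)$ at infinity. Therefore $\int\rho=1$.

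By the convergence of the one-point measure, for almost every $t$,
$${\mathbb E}\,\#\{j:|z_j-t|<N^{-1/2}\}\longrightarrow\pi\rho(t).$$
Integrate over a compact subset of an open set $O$. For large $N$ the integral of the left side is at most $(\pi/N)\,{\mathbb E}\,\#\{j:z_j\in O\}$. Fatou's lemma gives
$$\liminf_{N\to\infty}\frac1N\,{\mathbb E}\,\#\{j:z_j\in O\}\ge\int_O\rho ,$$
so the mean empirical measure converges weakly to $\rho$. Finally, a determinantal process with a projection kernel of rank $N$ satisfies $\operatorname{Var}\sum_j\varphi(z_j)\le2N\|\varphi\|_\infty^2$. This gives convergence in probability. \qed

\begin{remark}\rm
1) If $Q'$ is a tree or is of type $\tilde A_{p,p}$, multiplying all its matrices by one scalar is a change of bases. The eigenvalues of $X$ and $X/\sqrt N$ then coincide. So the absence of rescaling observed in \cite{Bo} holds in every type except $\tilde A_{p,q}$ with $p\ne q$.

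2) For $\tilde D_4$ with $\nu=0$, write $[ij]=\det(v_i,v_j)$, $f_0=[14][23]$ and $f_1=[13][24]$. Equation (\ref{moment}) reads $\|v_i\|=1$, $\sum v_iv_i^*=2I$. It gives $\sum_j|[ij]|^2=2$ for each $i$, so complementary pairs have determinants of equal modulus, and $|f_0|+|f_1|+|f_1-f_0|=2$. Hence $\Phi(t)=2\log(1+|t|+|1-t|)$ up to a constant, and
$$\rho(t)=\frac1{2\pi\,|t|\,|1-t|\,(1+|t|+|1-t|)} .$$
At each of $0,1,\infty$ the local limit is the Bessel kernel $\K_2$.
\end{remark}

\appendix
\section{Proof of Lemma \ref{flags}}

We begin with two dimension vectors $\alpha_0,\alpha_1$. Following \cite{S2}, let $Z$ be the variety of pairs $(U,X)$, where $X\in R_{\alpha_0+\alpha_1}$ and $U$ is a subrepresentation of dimension $\alpha_0$. It is a vector bundle over a product of Grassmannians, and
$$\dim Z-\dim R_{\alpha_0+\alpha_1}=\langle\alpha_0,\alpha_1\rangle .$$
Its projection to $R_{\alpha_0+\alpha_1}$ has Zariski closed image. If the Euler form is negative, a general $X$ is not in this image; this is (\ref{sub}).

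Let the Euler form be zero. Near the coordinate subspaces, $Z$ has the chart $(T,V,Y,W)$, in which, for $e:i\to j$,
$$X_e=\begin{pmatrix}1&0\\T_j&1\end{pmatrix}\begin{pmatrix}V_e&Y_e\\0&W_e\end{pmatrix}\begin{pmatrix}1&0\\-T_i&1\end{pmatrix}.$$
At $T=0$ the differential of the lower left block is $dT_j\,V_e-W_e\,dT_i$, which is the map (\ref{D}). Modulo $dT$, the other blocks have differentials $dV,dY,dW$. So the real Jacobian at $T=0$ is $|c(V,W)|^2$. The pullback of $\gamma$ to $Z$ is invariant under $K_{\alpha_0+\alpha_1}$, which acts transitively on the base. It is therefore a constant times the invariant measure on the base, times
$$|c(V,W)|^2e^{-\|V\|^2-\|Y\|^2-\|W\|^2}\,dV\,dY\,dW$$
on the fibres. The area formula and integration over $Y$ give (\ref{KR}) for $m=1$. If $\alpha_0\perp\alpha_1$, the image of $Z$ has positive measure, so it is the whole space.

For general $m$, apply this case to the first subrepresentation $W_0$ and the quotient $W$. For every flag of $W$ we have $|c(W_0,W)|=\prod_{j\ge1}|c(W_0,W_j)|$. Induction on $m$ completes the proof. \qed

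\section{Proof of Lemma \ref{laplace}}

Let $T_c=T\cap K$, and let $\mathfrak m$ be a $T_c$-stable complement of its Lie algebra in $\mathfrak k$. Put $r=\dim\mathfrak m$, so that $\dim_\C R_\delta=r+n$. Write $|\kappa|=\kappa_1+\dots+\kappa_n$, and set
$$b_N=\operatorname{vol}(KV_0)\Big(\frac N{2\pi}\Big)^{r/2}|a_0|^2N^{-|\kappa|}e^{-N\Psi(V_0)}.$$

\noindent{\it The weight.} We have
$$\int\varphi(z/\sigma_N)\,\mu_N(dz)=\Big(\frac N\pi\Big)^{r+n}\int_\Omega\varphi\big(z(V)/\sigma_N\big)\,|A(V)|^2e^{-N\Psi(V)}\,dV .$$
Fix a small neighbourhood of $KV_0$. By Lemma \ref{slice} and compactness of the sublevel sets, there is $\epsilon>0$ such that $\Psi\ge\Psi(V_0)+\epsilon$ at all points outside it with $|z|\le\epsilon$. For a large fixed $N_0$ the function $|A|^2e^{-N_0\Psi}$ is integrable, since $AB^{N_0}$ is a polynomial. So the outside contributes $o(b_N)$.

By (\ref{orth}), the map $(k,\eta,x)\mapsto ke^\eta(V_0+x)$ parametrizes the neighbourhood by $K\times_{T_c}(i\mathfrak m\times\Sigma)$. After integration over $k$, the volume element is $\operatorname{vol}(KV_0)(1+O(|\eta|+|x|))\,d(\eta V_0)\,dx$. Using (\ref{moment}), (\ref{logB}) and $(x,\eta V_0)=0$, we obtain
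\begin{equation}\label{taylor}
\Psi\big(ke^\eta(V_0+x)\big)=\Psi(V_0)+2\|\eta V_0\|^2+|x|^2-2\operatorname{Re}g(y(x))+O(|\eta|^3+|x|^3).
\end{equation}
Substitute $\eta V_0=u/\sqrt N$ and $x=v/\sqrt N$. By (\ref{local}), $z/\sigma_N\to y(v)$, and $y(v)$ stays bounded where $\varphi\ne0$. Hence $g(y(v))$ is bounded there. If the neighbourhood is small enough, the normalized integrand is dominated by $C|v^\kappa|^2e^{-(|u|^2+|v|^2)/2}$. Dominated convergence and $\int e^{-2|u|^2}du=(\pi/2)^{r/2}$ give (\ref{L1}).

\medskip\noindent{\it The kernel.} In (\ref{group}) take $V=V_0+v/\sqrt N$ and $W=V_0+w/\sqrt N$, with $v,w$ in a bounded subset of $\Sigma$. Put
$$\Lambda=N\|V_0\|^2+\sqrt N\,(v,V_0)+\sqrt N\,(V_0,w).$$
The integrand times $e^{-\Lambda}$ has modulus
$$\exp\tfrac12\big(|v|^2+|w|^2-N\|kV-W\|^2\big)\le C\exp\big(-\tfrac14N\|kV_0-V_0\|^2\big).$$
So the integral concentrates near $T_c$. Write $k=e^{\xi/\sqrt N}s$, with $\xi\in\mathfrak m$ and $s\in T_c$. We have $\chi(s)=1$, since $B(V_0)\ne0$. By (\ref{moment}) and (\ref{orth}),
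$$N(kV,W)-\sqrt N\,d\chi(\xi)-\Lambda\longrightarrow-\tfrac12\|\xi V_0\|^2+(sv,w).$$
By dominated convergence the right side of (\ref{group}) equals
$$\frac{(2\pi/N)^{r/2}}{\operatorname{vol}(KV_0)}\,e^{\Lambda}\Big(\int_{T_c}e^{(sv,w)}\,\overline{\chi_A(s)}\,ds+o(1)\Big),$$
uniformly in $v,w$. The integral over $T_c$ keeps the monomials in $v$ that have the character of $v^\kappa$. As $\kappa_1=0$, these are $v^\kappa y(v)^l$ with $l\ge0$. So this integral equals $v^\kappa\bar w^\kappa k_\infty(y(v),y(w))$.

On the other hand, (\ref{local}) and (\ref{logB}) give
$$F_N(V)=a_0N^{-|\kappa|/2}B(V_0)^N\,v^\kappa\,e^{\sqrt N(v,V_0)+g(y(v))}\,(1+o(1)).$$
Take $v=(\zeta,1,\dots,1)$ and $w=(\zeta',1,\dots,1)$, so that $v^\kappa=w^\kappa=1$. Dividing in (\ref{group}), we obtain the limit (\ref{L2}) with the arguments $z(V),z(W)$. The holomorphic maps $\zeta\mapsto z(V)/\sigma_N$ converge locally uniformly to the identity, and hence so do their local inverses. This proves (\ref{L2}). \qed

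\end{document}
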